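# Finite-Memory Self-Organization Of Frozen Swarms To Find Globally ε-Optimal Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study near-optimal routing to a locally sensed target in a frozen, connected swarm of $N$ anonymous agents whose moves may fail. Chattopadhyay (2011) states that a local rule, tuned only to the accuracy $\epsilon$ and the maximum number $m$ of neighbors, finds globally $\epsilon$-optimal routes in $O(Nm^2/\epsilon)$ rounds. We show that this rule must in fact be tuned to $N$, and we determine its worst-case loss. We then obtain the intended guarantee with a deterministic rule that depends on $\epsilon$ alone. From a blank start, it takes $O(N/\epsilon)$ synchronous rounds, sends messages of constant size, and uses $O(\log(1/\epsilon)+\log\log\log N)$ bits of writable memory per link. For fixed $\epsilon\le 1/2$, both bounds are optimal, already on rings. If an error probability of $\epsilon/N$ is allowed, probabilistic finite automata whose size does not depend on $N$ succeed in $(N/\epsilon)^{1+o(1)}$ rounds. Finite automata also succeed, in time nearly quadratic in $N$, when the failure probabilities are unknown and can only be sampled.

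**Key words.** Swarms; Distributed Optimization; Probabilistic Automata; Space Complexity

## 1. Introduction & Motivation

A swarm design scales if the same agent can be deployed in a swarm of any size. This is hard to reconcile with global performance. Risks of order $1/N$ per move add up along a long route, and an agent with a few bits of memory can neither store such numbers nor add them.

Chattopadhyay [1] (see also [2]) posed the problem of routing every agent to a target with a success probability within $\epsilon$ of the best possible. The algorithm of [1] propagates one real number per agent, a language measure [3] with discount parameter $\theta$. Its main result, Proposition 5, states that $\theta=\epsilon/m^2$ gives $\epsilon$-optimal routes in a frozen swarm of any size. Proposition 6 of [1] then bounds the convergence time by $O(Nm^2/(\epsilon(1-\gamma_\star)))$, where $\gamma_\star$ is a lower bound on the failure probabilities.

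We show that the first statement is false: in the worst case, $\theta$ must be of order $\epsilon/(Nm)$. We then prove that the intended size-independent guarantee can be attained by other rules, with far smaller agents. The results concern a frozen connected swarm with one target, two-way communication and a blank start. All three rules below use constant-size messages, and none is given $N$ or $m$.

| Agents | Writable bits per link | Rounds | Error probability |
|---|---|---|---|
| Deterministic (Proposition 2) | $O(\log\frac1\epsilon+\log\log\log N)$ | $O(N/\epsilon)$ | $0$ |
| Probabilistic (Proposition 3) | $O(\log\frac1\epsilon)$ | $(N/\epsilon)^{1+o(1)}$ | $\le\epsilon/N$ |
| Failures only sampled (Proposition 4) | $O(\log\frac1\epsilon)$ | $N^2\epsilon^{-4}\log^{O(1)}\frac N\epsilon$ | $\le\epsilon/N$ |

Every error-free rule needs $\Omega(\log\log\log N)$ bits and $\Omega(N)$ rounds on rings (Proposition 5). If $\gamma_\star>0$, the deterministic rule is $\epsilon$-optimal after $O(\log(1/\epsilon)/(\epsilon\gamma_\star))$ rounds, whatever the swarm size.

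After taking logarithms, the problem is one of weighted shortest paths. The distributed Bellman–Ford algorithm [4] solves it exactly in fewer than $N$ rounds, and its adaptive variants are still being refined [5, 6]. With identifiers and logarithmic messages, sublinear time is possible on networks of small diameter [7, 8], and we do not compete with those running times. Wavefront methods turn weights into delays, so that messages can be single pulses [7, 9, 10]. All these methods keep a distance or a full-length timer at each node, which takes at least of order $\log N$ bits at the accuracy needed here. Our deterministic rule reduces this memory doubly exponentially and keeps the linear running time.

Work on very weak agents has mostly treated unweighted routes. Examples are shortest paths by beeping [11] and self-stabilizing breadth-first trees in constant space [12]. The closest general result is that of Itkis and Levin [13], who show that networks of finite automata can perform any linear-space computation by simulating a Turing machine along a spanning tree. Small memory in itself is therefore not new. Their overhead, however, is of order diameter times degree times $\log N$ for each pass of the machine over its tape. We know of no earlier linear-time algorithm for our problem with sublogarithmic memory, and of no earlier tight memory bound.

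We borrow the distributed tape from [13] and the rounding of weights into delays from [7]. Driving long timers by coarse ticks is the idea of timing wheels [14]. Testing a coin with finite memory and an external schedule goes back to Cover [15], and AND–OR formulas are a standard tool for it [16]. The new element is a single accelerating clock, independent of the weights, against which every link times itself with a short counter. The machine only generates this clock and never handles a weight.

Section 2 recalls the problem and gives the sharp analysis of the algorithm of [1]. Section 3 defines the agents. Sections 4 and 5 treat the deterministic and the finite-state rules, and Section 6 proves the lower bounds. Section 7 deals with asynchrony and arbitrary initial states. Section 8 lists open directions.

## 2. Background: Language-Measure Routing And Its Worst-Case Loss

Logarithms are to base 2, and iterated logarithms in upper bounds are taken to be at least 1. All implied constants are absolute.

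**Definition 1 (Frozen Swarm).** A frozen swarm is a connected undirected graph on $N\ge2$ agents, one of which is the target $\tau$. Agent $i$ has $m_i\le m$ neighbors. Each ordered pair $(i,j)$ of neighbors is a *link*, with a failure probability $\lambda_{ij}\in[0,1]$ that need not equal $\lambda_{ji}$. The *reliability* of a path $P$ is $R(P)=\prod_{(i,j)\in P}(1-\lambda_{ij})$.

**Definition 2 (Performance & ε-Optimality [1]).** The performance $\rho_i$ of a routing policy is the probability of reaching $\tau$ from $i$. Its largest possible value $\rho^U_i$ is the maximum of $R(P)$ over simple paths from $i$ to $\tau$. The *loss* of the policy is $\max_i(\rho_i^U-\rho_i)$. The policy is $\epsilon$-optimal if its loss is at most $\epsilon$.

In [1], a supervisor enables a set $E_i$ of neighbors at each agent, and moves go to a uniformly chosen enabled neighbor. For $\theta\in(0,1)$, the measure of the supervisor is given by $\nu_\tau=1$ and

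$$\nu_i=\frac{1-\theta}{m_i}\Big(\sum_{j\in E_i}(1-\theta)(1-\lambda_{ij})\nu_j+(m_i-|E_i|)\nu_i\Big),\qquad i\ne\tau. \tag{1}$$

The limiting policy $P_\theta$ of [1] maximizes $\nu$ elementwise. By Bellman's optimality equation, it disables $(i,j)$ whenever $(1-\theta)(1-\lambda_{ij})\nu_j<\nu_i$.

**Proposition 1 (Worst-Case Loss Of $P_\theta$).** *Let $\beta=(1-\theta)^2/(1+(m-1)\theta)$.*

1. *On every swarm, the loss of $P_\theta$ is at most $1-\beta^{N-1}\le(m+1)(N-1)\theta$.*
2. *For even $m\ge 2$ and $N\ge m+2$, there is a swarm on which the loss is at least $1-\beta^{N-3}\ge x/(1+x)$, where $x=(m+1)(N-3)\theta$.*

*Proof.* The outer inequalities follow from $1-(m+1)\theta\le\beta\le1/(1+(m+1)\theta)$. If $E_i=\{j\}$, then (1) gives $\nu_i\ge\beta(1-\lambda_{ij})\nu_j$, with equality when $m_i=m$.

*(Statement 1:)* Enabling only the links of a most reliable path shows that the maximal measure satisfies $\nu_i\ge\beta^{N-1}\rho_i^U$. Also $\rho_i\ge\nu_i$, since $\nu_i$ is a discounted probability of arrival.

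*(Statement 2:)* Space agents $0,\dots,N-1$ evenly on a circle, with $\tau=0$. Choose the communication radius so that each has $m$ neighbors. Links between non-consecutive agents have $\lambda=1$. Links between consecutive agents have $\lambda=0$, except that $\lambda_{1,0}=1-\beta^{N-3}$. Every agent has $\rho_i^U=1$. Hence all measures are positive, and all links with $\lambda=1$ are disabled.

Enabling only $(1,0)$ at agent 1 shows that $\nu_1\ge\beta^{N-2}$. Suppose $\nu_2>\nu_1$. Then agent 2 enables only $(2,3)$, so $\nu_2=\beta\nu_3<\nu_3$. Repeating this around the circle gives $\nu_2=\beta^{N-2}\le\nu_1$, a contradiction. Thus $\nu_2\le\nu_1$, the link $(1,2)$ is disabled, and $\rho_1=\beta^{N-3}$. ∎

For $\epsilon\le1/2$, the largest safe $\theta$ is therefore of order $\epsilon/(Nm)$. With $\epsilon=0.01$ and $\theta=\epsilon/m^2$, a ring of 137 agents already has loss above $1/2$. Moving to the neighbor of largest measure does not help, since for agent 1 that neighbor is the target.

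**Remark 1.** The pseudocode in [1] disables $(i,j)$ exactly when $\nu_j<\nu_i$. This version fails too. Take the ring with $\lambda_{1,0}=1/2$ and all other links perfect. At a fixed point, $\nu_1\ge(1-\theta)^2/4$. By (1), each $i\neq\tau$ with $\nu_i>0$ has a neighbor of measure at least $\nu_i/(1-\theta)$. So $\nu_2\ge\nu_1$ forces $\nu_2\le(1-\theta)^{N-2}$, which is impossible for large $N$. The loss is then at least $1/2$.

**Remark 2.** The proof in [1] relies on its Lemma 3, which bounds $\|\theta[I-(1-\theta)\Pi]^{-1}-\mathscr P\|_\infty$ by $\theta/(1-|\mu|)$. Here $\mathscr P$ is the Cesàro limit of the stochastic matrix $\Pi$, and $\mu$ is a largest eigenvalue other than 1. For a deterministic chain absorbed after $n$ steps, $\mu=0$ but the norm is $2(1-(1-\theta)^n)$.

## 3. The Swarm Model

Agents have no identifiers. Each has one locally numbered port per neighbor and knows whether it is the target. In every round it reads one message per port and updates its state. A message is determined by the sender's port and by its state at the end of the previous round. Until Section 7, rounds are synchronous and all agents start in a fixed *blank* state.

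The state includes a *pointer*, which is empty or names the neighbor to move towards. Thus $\rho_i$ is the reliability of the pointer path from $i$ if that path reaches $\tau$, and is zero otherwise.

**Definition 3 (Agent Types).**

1. A *deterministic* agent computes its next state from its state, the incoming messages, and its own $\lambda_{ij}$.
2. A *probabilistic* agent draws its next state from a distribution that depends on the same data.
3. A *sampling* agent is not given the $\lambda_{ij}$. In each round, each of its links supplies an independent *probe* bit, which reports failure with probability $\lambda_{ij}$. The next state is a function of the state, the messages and these bits.

**Definition 4 (Memory).** A rule uses $b$ bits per link if the state of each agent $i$ is always encoded in $bm_i$ bits. As is usual (see [17]), the rule and the read-only inputs $\lambda_{ij}$ are not counted. Any stored index into an input is counted. The target obeys the same bound as the other agents.

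**Notation 1.** Fix $\epsilon\in(0,1/2]$, and put $s=\lceil\log(16/\epsilon)\rceil\ge5$ and $K=2^s$. The *weight* of a link is $w=-\log(1-\lambda)$, so a path of total weight $W$ has reliability $2^{-W}$.

## 4. Deterministic Route Optimization For The Frozen Swarm

A wave spreads from the target and is delayed on each link by roughly the weight of that link. Each link measures its delay in its own unit, so that it never counts beyond $2K+1$.

**Definition 5 (Exponent & Quota).** If $0<w\le K$, the *exponent* of the link is the integer $e\ge0$ with $K\le2^ew<2K$, and its *quota* is $M=\lceil2^ew\rceil+1$. If $w=0$, put $e=\infty$ and $M=1$, and regard every interval of positive length as containing infinitely many multiples of $2^{-e}$. Links with $w>K$ are ignored for routing.

Since $(M-1)2^{-e}\ge w$ and $M2^{-e}\le(1+2/K)w$, we have for $x>X$:

$$(X,x]\text{ contains at least }M\text{ multiples of }2^{-e}\ \Longrightarrow\ x>X+w, \tag{2}$$

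$$x>X+(1+2/K)w\ \Longrightarrow\ (X,x]\text{ contains at least }M\text{ multiples of }2^{-e}. \tag{3}$$

For an integer $k\ge s$, the clock takes the values

$$\Gamma_k=\{a+n2^{a-k}:\ 0\le a<s,\ 1\le n\le2^{k-a}\}\subset(0,s],$$

with $a,n$ integers. Its step doubles from one unit segment to the next, so $|\Gamma_k|<2^{k+1}$. Also $\Gamma_k\subset\Gamma_{k+1}$.

> **Algorithm 1: Sweep $k$**
>
> **(a1) Reset.** The target is *lit* and all other agents are unlit. Link counters are set to zero. Pointers are kept.
>
> For each $x\in\Gamma_k$ in increasing order, with predecessor $x^-$ (initially $0$), all unlit agents $i$ do the following simultaneously.
>
> **(a2) Count.** For each link $(i,j)$ with $j$ lit before this step, add to its counter the number of multiples of $2^{-e}$ in $(x^-,x]$. The counter saturates at the quota.
>
> **(a3) Fire.** If some counter has reached its quota, become lit and point along that link. Break ties by port number.

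Let $X_i^k$ be the clock value at which $i$ becomes lit in sweep $k$. Put $X_\tau^k=0$, and $X^k_i=\infty$ if $i$ stays unlit.

**Lemma 1 (Properties Of A Sweep).**

1. *If $i$ sets its pointer to $j$ in sweep $k$, then $X_i^k>X_j^k+w_{ij}$.*
2. *$X_i^{k+1}\le X_i^k$.*
3. *For every simple path $P$ from $i$ to $\tau$ with $\ell$ links, $2^{-X_i^k}\ge R(P)-4/K-4\ell2^{-k}$.*

*Proof.* For $i\ne\tau$, the value $X_i^k$ is the least $x\in\Gamma_k$ such that, for some link $(i,j)$, the interval $(X_j^k,x]$ contains at least $M_{ij}$ multiples of $2^{-e_{ij}}$. Statement 1 follows from (2).

*(Statement 2:)* Use induction on the finite values of $X_i^k$. If $i$ points to $j$ in sweep $k$, then $X_j^{k+1}\le X_j^k$ by induction. So $(X_j^{k+1},X_i^k]$ contains enough multiples, and $X_i^k\in\Gamma_{k+1}$.

*(Statement 3:)* Write $R(P)=2^{-W}$. We may assume that the right-hand side is positive, so $W<s-2$ and $\ell2^{W-k}<1/4$. Put

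$$\Delta=2^{W+1-k},\qquad\eta=2W/K+\ell\Delta<1.$$

Let $P$ be $i=i_\ell,\dots,i_0=\tau$, and let $W_r$ be the weight of its part from $i_r$ to $\tau$. None of its links is ignored. We claim that

$$X^k_{i_r}\le(1+2/K)W_r+r\Delta .$$

This holds for $r=0$. Assume it for $r-1$, and let $z=X^k_{i_{r-1}}+(1+2/K)w_{i_ri_{r-1}}$. Then $z\le W+\eta<W+1<s$, so there is a least clock value $x>z$. Its predecessor is at most $z$, so the step to $x$ has length at most $2^{z-k}\le\Delta$. By (3), $X^k_{i_r}\le x\le z+\Delta$, which proves the claim. Hence

$$2^{-X_i^k}\ge2^{-W}(1-\eta)=R(P)-2W2^{-W}/K-2\ell2^{-k},$$

and $W2^{-W}\le1$. ∎

No agent can store the clock, so it is kept on a tape spread over the swarm, as in [13].

**Definition 6 (Conductor).** A *conductor* is a fixed one-tape Turing machine with a finite set of *instructions*. Its tape has marked ends and consists of $2N-1$ marked blocks of $O(s)$ squares each. The first block initially holds $s$ in unary. The machine can issue an instruction only when its head is on the first square. An instruction makes every agent update its working variables from its own data and the lit bits of its neighbors.

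**Lemma 2 (Lock-Step Execution).** *The swarm can run a conductor using constant-size messages and $O(s)$ further bits per link. An instruction issued at move $n$ is executed at hop distance $d$ from $\tau$ in round $3n+d+O(1)$. The effect is the same as if all agents executed it simultaneously.*

*Proof.* Flooding from $\tau$ builds a breadth-first tree. An agent at depth $d$ joins in round $d$ and knows its children by round $d+2$. The walk around this tree in port order makes $2N-1$ visits, at most $m_i+1$ of them to agent $i$. Each visit stores one block.

The agent holding the head stores the head's position in the block. When the head leaves the block, a message carries the control state and the direction of travel. The direction and the arrival port identify the next block. The machine starts after round 3 and spends three rounds on each move, so it never overtakes the construction of the tree.

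Instructions travel down the tree, one level per round. An instruction issued in round $t$ is executed at depth $d$ in round $t+d$. Each agent delays the display of its new lit bit by one round, so that the bit is first read in round $t+d+2$. The depths of neighbors differ by at most one. A neighbor therefore executes the same instruction by round $t+d+1$, and the next one no earlier than round $t+d+2$. Thus each instruction reads exactly the lit bits left by the preceding ones. ∎

It remains to perform (a2) in constant amortized time. We write $\mathrm{Test}(c)$ for a procedure by which every link learns whether its exponent satisfies $e\ge c$.

**Lemma 3 (Cost Of A Sweep).** *With deterministic agents, a conductor can carry out sweep $k$ in $O(2^k)$ moves on $O(k)$ squares. The working variables take $O(s+\log\log k)$ bits per link.*

*Proof.* *(Tests:)* We only need $0\le c\le k+s+2$. The conductor repeatedly halves a unary copy of $c$ and issues its binary digits, least significant first. This takes $O(k^2)$ moves. Each link keeps the current digit position, and the outcome at the last position where $c$ and $e$ differed. At the end mark it also checks whether $e$ is infinite or has a nonzero higher digit. This needs $O(\log\log k)$ bits.

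*(Clock steps:)* Consider segment $a$, and put $b=k-a$. Let $x=a+n2^{-b}$, and let $2^v$ be the largest power of two dividing $n$. Since $e\ge0$, the number of multiples of $2^{-e}$ in $(x^-,x]$ is

$$2^{\max(e-b,0)}\ \text{ if }e\ge b-v,\qquad0\ \text{ otherwise.} \tag{4}$$

Let $J=2\lceil\log k\rceil$. At the start of the segment, the conductor runs $\mathrm{Test}(c)$ for all $c\ge0$ with $b-J<c\le b+s+2$. Each link counts its positive answers with $c>b$ and its negative answers with $c\le b$. This gives

$$u^+=\min\{\max(e-b,0),\,s+2\},\qquad u^-=\min\{\max(b-e,0),\,J\}.$$

In a step with $v<J$, the conductor issues $v$ in unary, and $e\ge b-v$ holds exactly when $u^-\le v$. In a step with $v\ge J$, it runs $\mathrm{Test}(b-v)$. In both cases, the counting links with $e\ge b-v$ add $2^{u^+}$. After saturation this agrees with (4), because $M\le2K+1\le2^{s+2}$. The counters, $u^\pm$ and $v<J$ take $O(s+\log J)$ bits.

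*(Moves:)* The conductor keeps $s,k,a,b,J$ in unary and $n$ in binary. Each is on its own track starting at the first square, with $n$ least significant digit first. Incrementing $n$ takes the head to square $v+1$, where it also sees whether $v<J$ and whether $v=b$, which ends the segment. Issuing $v$ in unary takes $O((v+1)^2)$ moves.

At most $2^{b-r}$ values of $n$ have $v\ge r$. So the steps of the segment cost

$$O\Big(\sum_{r\ge0}2^{b-r}(r+1)^2+2^{b-J}k^2\Big)=O(2^b).$$

These costs sum to $O(2^k)$. Since $s\le k$, all remaining work takes $k^{O(1)}=O(2^k)$ moves. ∎

**Proposition 2 (Global ε-Optimality).** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1/2]$ there is a deterministic rule, depending only on $\epsilon$ and using constant-size messages, such that on every frozen swarm, from the blank start:*

1. *The pointers are loop-free in every round.*
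2. *If $P$ is a simple path from $i$ to $\tau$ with $\ell$ links, then $\rho_i\ge R(P)-\epsilon/2$ in every round $t\ge C\ell/\epsilon$.*
3. *No state changes after round $CN/\epsilon$, and the rule uses $O(\log(1/\epsilon)+\log\log\log N)$ bits per link.*

*Proof.* The conductor runs the sweeps $k=s,s+1,\dots$ in turn. By Lemmas 2 and 3, it finishes issuing sweep $k$ between rounds $2^k$ and $C_12^k$, for an absolute integer $C_1$.

To stop it, a second token walks once around the tree and waits $C_1K$ rounds at each visit. This needs $O(s)$ bits. The token returns to $\tau$ in a round between $C_1KN$ and $O(KN)$. The conductor halts after the first sweep $k_*$ that ends after this return. Hence

$$KN\le2^{k_*}=O(KN).$$

*(Statement 3:)* The time bound follows from this estimate. Since $k_*=s+\log N+O(1)$, blocks of $O(s)$ squares provide enough tape. The memory per link is $O(s+\log\log k_*)=O(s+\log\log\log N)$.

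*(Statement 1:)* Fix a round. Let $Y_i=X_i^k$, where $k$ is the latest sweep in which $i$ has so far become lit. Put $Y_\tau=0$, and $Y_i=\infty$ if $i$ has never been lit. Suppose $i$ points to $j$, and the pointer was set in sweep $k$. Then $j$ was already lit in that sweep, so Statements 1 and 2 of Lemma 1 give

$$Y_i=X_i^k>X_j^k+w_{ij}\ge Y_j+w_{ij}.$$

So there are no loops. Every agent other than $\tau$ with finite $Y$ has a pointer, so each nonempty pointer path ends at $\tau$. Summing along it gives $\rho_i\ge2^{-Y_i}$.

*(Statement 2:)* Let $k=s+\lceil\log\ell\rceil\le k_*$. Agent $i$ has depth at most $\ell$, so it completes sweep $k$ by round $C_12^k+\ell=O(\ell/\epsilon)$. From then on $Y_i\le X_i^k$, and Lemma 1 gives $\rho_i\ge R(P)-8/K\ge R(P)-\epsilon/2$. ∎

**Corollary 1 (Runtime Complexity).** *If all $\lambda_{ij}\ge\gamma_\star\ge0$, the pointers are $\epsilon$-optimal in every round after*

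$$T_c=O\Big(\frac1\epsilon\min\Big\{N,\ \frac{\log(1/\epsilon)}{\gamma_\star}\Big\}\Big).$$

*Proof.* Only agents with $\rho_i^U>\epsilon$ matter. A most reliable path from such an agent has $\ell<N$ links and satisfies $(1-\gamma_\star)^\ell>\epsilon$. Apply Statement 2. ∎

## 5. Finite-State Agents

The memory in Section 4 depends on $N$ only through the tests and the variables bounded by $J$. We now take $J=0$, so that every clock step uses a test, and we perform the tests statistically.

**Lemma 4 (Coin Test).** *Let $d\ge0$ be an integer and let $g=2^r\ge8$. With constant memory, and a schedule of $2rg^{2d+2}$ tosses issued by the conductor, a link can distinguish heads probability at least $2^{-d}$ from heads probability at most $2^{-d-1}$. The error probability is at most $2^{-g}$.*

*Proof.* Evaluate an AND of $g$ ORs, each of $g^{2d+1}$ ANDs, each of $2r$ fresh tosses. One bit per level suffices, because the conductor announces where each gate ends. In the first case an inner AND is true with probability at least $g^{-2d}$, so the formula is false with probability at most $g\exp(-g)\le2^{-g}$. In the second case an inner AND is true with probability at most $g^{-2d-2}$. Each OR is then true with probability at most $1/g$, and the formula with probability at most $g^{-g}$. ∎

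**Notation 2.** In this section the conductor first counts its blocks, by dragging a binary counter along the tape in $O(Ns\log N)$ moves. It then runs only the sweep $k=s+\lceil\log N\rceil\ge6$, with $J=0$. This sweep uses at most $2^{k+1}+s(s+2)\le2^{k+2}$ tests. Let $g$ be the least power of two with $g\ge5k$.

There are fewer than $2^{2k}$ links. Hence, if each link applies Lemma 4 at most $2^{2k}$ times, the probability of any error is at most

$$2^{4k-g}\le2^{-k}\le\epsilon/N. \tag{5}$$

The pointers are loop-free even if errors occur, since each agent points to one that was lit earlier.

**Proposition 3 (Probabilistic Finite Automata).** *For every $\epsilon\in(0,1/2]$ there is a rule for probabilistic agents with constant-size messages and $O(\log(1/\epsilon))$ bits per link, which behaves as follows on every frozen swarm from the blank start. It halts within*

$$\frac N\epsilon\,2^{O\left(\sqrt{\log(N/\epsilon)}\,\log\log(N/\epsilon)\right)}$$

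*rounds, and its final pointers are $\epsilon$-optimal with probability at least $1-\epsilon/N$.*

*Proof.* Write the exponent of a link as $e=e_1^2+e_2$ with integers $0\le e_2\le2e_1$. The link tosses two coins, with heads probabilities $2^{-e_1}$ and $2^{-e_2}$. If $e=\infty$, put $e_1=e_2=\infty$. Write $c=c_1^2+c_2$ in the same way. Then

$$e\ge c\iff e_1\ge c_1+1\ \text{ or }\ (e_1\ge c_1\text{ and }e_2\ge c_2).$$

Each of the three comparisons is either trivial or an instance of Lemma 4 with $d=O(\sqrt k)$. The loop counters of the schedule occupy $O(\sqrt k\log k)=O(k)$ squares, and each toss takes $k^{O(1)}$ moves. So a test costs $2^{O(\sqrt k\log k)}$ moves and constant memory per link. Since $2^k=\Theta(N/\epsilon)$, this gives the time bound.

By (5), all tests are correct with probability at least $1-\epsilon/N$. In that case Lemma 1 gives $\rho_i\ge2^{-X_i^k}\ge\rho_i^U-8/K$. ∎

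These agents still carry the $\lambda_{ij}$ in their transition probabilities. Learning the $\lambda_{ij}$ is listed as future work in [1]. The next result does so, in the independent-probe model, without any increase in the order of the memory.

**Proposition 4 (Unknown Failure Probabilities).** *Proposition 3 also holds for sampling agents, with the time bound replaced by $N^2\epsilon^{-4}\log^{O(1)}(N/\epsilon)$.*

*Proof.* Let $\mathcal Y$ be the set of numbers $\mu2^{-c}\le s$ with integers $K\le\mu<2K$ and $0\le c\le k+s$. Its least element is $2^{-k}$ and its largest is $s$. Consecutive elements have ratio at most $1+1/K$, and $|\mathcal Y|\le k2^k$.

*(Comparing a weight:)* For $y\in\mathcal Y$ we construct a procedure $\mathrm{Gap}(y)$. Except with probability $2^{-g}$, it accepts if $w\le(1-1/K)y$ and rejects if $w\ge y$.

A *trial* consists of $L=\lceil1/y\rceil$ probes. It is *clean* if none reports failure, which has probability $2^{-Lw}$. Put $p=2^{-Ly}$. Since $1\le Ly\le s$, we have $p\ge1/K$. A trial is clean with probability at least $p(1+\frac2{3K})$ in the first case, and at most $p$ in the second.

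The conductor chooses integers $A$ and $Z$ with

$$100K^2\le Ap\le200K^2,\qquad Ap\big(1+\tfrac1{4K}\big)\le Z\le Ap\big(1+\tfrac1{3K}\big).$$

This requires $p$ to $O(s)$ binary places, which takes $k^{O(1)}$ moves on $O(k)$ squares. A *toss* consists of $A$ trials, and shows heads if at least $Z$ are clean. The conductor loads $Z=O(K^2)$ into a link counter in unary, and clean trials count it down.

By monotonicity and Chebyshev's inequality, heads has probability at least $1-18K^2/(Ap)>1/2$ in the first case, and at most $16K^2/(Ap)<1/4$ in the second. Lemma 4 with $d=1$ now gives $\mathrm{Gap}(y)$. If $y\le1$, then $p\ge1/4$ and $L\le2^k$. If $y>1$, then $L=1$ and $A=O(K^3)$. In either case $LA=O(K^22^k)$, so $\mathrm{Gap}(y)$ takes $K^22^kk^{O(1)}$ moves.

The procedure will be called at most $(k+16)2^k\le2^{2k}$ times, on a schedule that does not depend on the probes. This gives the time bound. By (5), we may assume from now on that no call errs.

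*(Rounding the weights:)* Before the sweep, run $\mathrm{Gap}(y)$ for all $y\in\mathcal Y$ in increasing order. Each link takes the first accepted value as its weight $\widehat w=\mu2^{-e}$. This weight has exponent $e$ and quota $\mu+1$. The link follows the scan by storing only $\mu$ and $e\bmod4$, and freezes both on acceptance. Acceptance gives $w<\widehat w$. Rejection of the preceding value gives

$$\widehat w=2^{-k}\qquad\text{or}\qquad\widehat w\le\tfrac{K+1}{K-1}\,w\le(1+3/K)w. \tag{6}$$

A link that accepts no value has $w>s-1$ and is ignored.

*(Recovering the exponent:)* To perform $\mathrm{Test}(c)$, the conductor treats $c'=c,\dots,c+3$ in turn. A link with $e\equiv c'\pmod4$ must decide between $e\ge c'$ and $e\le c'-4$. If $c'>k+s$, the latter holds. Otherwise put $y=4K2^{-c'}$. Then

- $e\ge c'$ implies $w<\widehat w<y/2$;
- $e\le c'-4$ implies $\widehat w\ge4y>2^{-k}$, and hence $w>y$ by (6).

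If $y>s$, the second case is impossible. If $y\le s$, then $y\in\mathcal Y$, and $\mathrm{Gap}(y)$ decides. So the sweep is executed exactly, for the weights $\widehat w$.

*(Performance:)* Suppose $\rho_i^U=2^{-W}>\epsilon$. Then $W<s-1$, so no link of a most reliable path is ignored. By (6), the rounded weight of this path is at most $W+(3W+1)/K$. Its rounded reliability is therefore at least $\rho_i^U-4/K$. Since $w\le\widehat w$ on every link in use, Lemma 1 gives $\rho_i\ge2^{-X_i^k}\ge\rho_i^U-12/K\ge\rho_i^U-\epsilon$. ∎

## 6. Lower Bounds On Memory & Time

The following bounds hold even if the rule depends on $N$ and agents can read the entire states of their neighbors.

**Proposition 5 (Optimality).** *Let $\epsilon\le1/2$, and consider rings of $N$ agents of any of the three types, with $N$ large.*

1. *Suppose a rule uses a fixed set of $S$ states on all these rings. Suppose also that on each of them, with probability one, its pointers are $\epsilon$-optimal from some round on. Then $\log S\ge\frac14\log\log\log N-O(1)$.*
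2. *For every rule and every round $t<\lfloor N/2\rfloor$, there is a ring on which the pointers in round $t$ are $\epsilon$-optimal with probability at most $1/2$.*

*Proof.* Number the ports consistently around the ring, and let $u$ be an agent opposite $\tau$. Each of the two arcs from $u$ to $\tau$ has at least $\lfloor N/2\rfloor-1$ interior agents.

*(Statement 1:)* Consider an agent other than $\tau$ whose two links both have failure probability $\lambda$. Its *signature* is the map that sends its own state and its neighbors' states to the set of states it enters with positive probability. There are at most $2^{S^4}$ signatures.

Let $H$ be the largest integer with $4\cdot16^H\le\lfloor N/2\rfloor-1$. If $2^{S^4}<H$, then two values $\lambda=16^{-a}$ and $\lambda'=16^{-b}$ with $1\le a<b\le H$ have the same signature. Choose $L=4\cdot16^a$ interior agents on each arc. Give those on the first arc the value $\lambda$, and those on the second arc the value $\lambda'$. Make all other links perfect.

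From $u$, the first arc has reliability $(1-\lambda)^L\le\exp(-4)<1/4$. The second has reliability at least $1-L\lambda'\ge3/4$. So $\epsilon$-optimality forces $u$ to point into the second arc. Exchanging $\lambda$ and $\lambda'$ gives a ring in which $u$ must point into the first arc.

The two rings define finite Markov chains with the same initial configuration and the same possible transitions. Take a reachable closed communicating class. In both chains it is entered with positive probability, and each of its configurations then recurs forever. These configurations must be $\epsilon$-optimal for both rings, which is impossible. Hence $S^4\ge\log H=\log\log N-O(1)$.

*(Statement 2:)* Give one of the two links entering $\tau$ failure probability 1, and make all other links perfect. The two choices force opposite pointers at $u$. Before round $\lfloor N/2\rfloor$, the state of $u$ has the same distribution under both. ∎

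So for fixed $\epsilon$ and bounded degree, error-free $\epsilon$-optimal routing has space complexity $\Theta(\log\log\log N)$, and Proposition 2 attains this space and optimal worst-case time together. The error probability in Propositions 3 and 4 cannot be removed.

## 7. Asynchrony & Initialization Independence

Now let a scheduler activate any set of agents at each step, and each agent infinitely often. An *asynchronous round* is a minimal period in which every agent is activated.

We use the following theorem of Datta, Johnen, Petit and Villain [18]. For connected anonymous networks with a root, there is a deterministic protocol with $O(\log m)$ bits per agent that needs no knowledge of $N$. From any initial configuration, it eventually has exactly one token, which forever repeats depth-first tours of all agents from the root.

**Proposition 6 (Robustness).**

1. *From the blank start, the rules of Propositions 2–4 can be run asynchronously. The guarantees on the final pointers are unchanged. So are the bounds on memory, message size and halting time, up to constant factors, with time counted in asynchronous rounds.*
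2. *There is a deterministic asynchronous rule whose pointers, from arbitrary initial states, eventually become constant, loop-free and $\epsilon$-optimal. It uses messages of $O(\log m)$ bits. Its memory is eventually of the order in Proposition 2, plus $O(\log m)$ bits per agent.*

*Proof.* *(Statement 1:)* Use the standard synchronizer [13, 19]. Each agent displays its simulated round number modulo 3 and its last two messages. It advances only when no neighbor is behind it. Neighbors then differ by at most one round, so the required messages are always available. The least round number increases in every asynchronous round.

*(Statement 2:)* Each agent keeps an output pointer, a counter in $\{0,\dots,D\}$ with $D=\lceil C/\epsilon\rceil$, and a current and a next state for the rule of Proposition 2. That rule is extended arbitrarily to inconsistent states. The token is rooted at $\tau$ and carries a tour type and one flag. The target alternates tours of two types.

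- In the first, each agent computes its next state from its own current state and its neighbors' current messages.
- In the second, each agent makes its next state current. The token also increments the first counter below $D$ that it meets.

If no counter was incremented, the target inserts a *reset* tour. In this tour each agent copies its simulated pointer to its output, blanks both states, and zeroes its counter.

Once the token circulation has stabilized, a complete reset tour occurs within $2DN+O(1)$ tours. From then on, between consecutive reset tours, the swarm simulates at least $DN\ge CN/\epsilon$ rounds from the blank start. By Proposition 2, every later reset tour writes the same loop-free $\epsilon$-optimal pointers, and the memory bound holds. ∎

We claim no linear time bound in Statement 2. Some perpetual activity is unavoidable there. With perfect links, $\epsilon$-optimal pointers form a spanning tree. A rule that builds a spanning tree from arbitrary states and then falls silent needs $\Omega(\log N)$ bits [20].

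## 8. Future Work

1. Decide whether probabilistic finite automata can succeed in $O(N)$ rounds for fixed $\epsilon$, and whether sampling agents need nearly quadratic time.
2. Determine the optimal dependence of time and memory on $\epsilon$. Proposition 5 settles only the dependence on $N$.
3. Obtain linear recovery time from arbitrary initial states with the memory of Proposition 2.
4. Extend the guarantees to mobile swarms, which are not treated here, and evaluate the constants by simulation.
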